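# Sharp moment thresholds for the hybrid of single index and additive models under product-type designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Lian, Liang and Carroll proved that the sum of a single index model and an additive model (SiAM) is identifiable on arbitrary intervals, and gave convergence rates for bounded covariates. We determine how far those rates extend to unbounded covariates. We consider a fixed number of covariates, all entering the index, a non-quadratic link, and bounded components with $r$ bounded derivatives. The design density is known and comparable to the product of its marginals, whose tails decrease regularly.

The linear coefficient can be estimated at the root-$n$ rate if and only if the covariates have finite fourth moments. The components can be estimated with squared error of order $n^{-2r/(2r+1)}$ if and only if the covariate tails are $O(t^{-4r})$. In the additive model, two moments and more than $2r$ moments suffice, respectively. For tails of order $t^{-\nu}$ we find the minimax exponent for every $\nu>0$; it has four phases. Dependence can remove the loss: independent Student covariates need $4r$ degrees of freedom, while a multivariate Student design with the same marginals needs only more than $2r$.

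**MSC subject classifications:** Primary 62G08; secondary 62C20, 62G20.

**Keywords and phrases:** Additive models, concurvity, heavy tails, identifiability, minimax lower bound, single index models.

## 1. Introduction

The single index additive model of Ma, Lian, Liang and Carroll [11] describes interactions by a function of $\alpha^\top X$ and main effects by functions of the separate coordinates. To interpret it, one must tell these two parts apart. Theorem 2.1 of [11] shows that this is possible in principle for covariates on arbitrary intervals; see [16] for related results with linearly independent indices. The estimation theory in [11] assumes compact support. It gives the root-$n$ rate for the parameters and the univariate rate for the functions.

For a single regression function with $r$ derivatives, compact support is not needed. Kohler, Krzyżak and Walk [9] showed that a moment of order greater than $2r$ can replace it. For sums of functions, rates for the components are usually obtained by bounding the components in terms of their sum. Such a bound follows from conditions on the joint density [3, 13], is assumed as an angle condition [15], or is verified for special designs [5].

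For a function of a sum of independent variables, the closest results come from information theory. Johnson and Barron [8] proved a bound of this kind from a Poincaré inequality and finite Fisher information. Johnson [7] studied the best constant for identically distributed summands. Neither paper considers estimation when the bound fails.

In SiAM it can fail even with independent covariates. A large sum of independent heavy-tailed variables usually has just one large term [4]. Clipping such a sum is therefore almost the same as clipping each term, so a function of the index can imitate an additive function. This raises three questions. (i) When is the decomposition stable? (ii) Which tails permit the rates of [11]? (iii) What are the best rates for heavier tails?

We study these questions for bounded smooth components, a non-quadratic link, an index involving every covariate, and a known design density comparable to a product. For (i), exponential moments are necessary and Poincaré inequalities are sufficient. For (ii), we give necessary and sufficient conditions among designs with regularly decreasing tails. For (iii), we find the minimax exponent under power tails. To our knowledge, these are the first lower bounds showing that heavy tails make the hybrid polynomially harder than the two models it combines.

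Section 2 treats the model and its stability. Section 3 constructs the estimators, Section 4 states the moment thresholds, and Section 5 treats power tails. Section 6 discusses limitations. The conditions and proofs are in the Appendix.

## 2. The model and stable identifiability

Fix $p\ge2$ and an integer $r\ge2$. We observe $n$ independent copies of $(X,Y)$, where
$$
Y=f(X)+\varepsilon,\qquad f(x)=\tilde g(\alpha^\top x)+\sum_{j=1}^p\tilde m_j(x_j). \tag{1}
$$
The vector $X$ has density $\rho$ and marginal densities $\rho_j$. We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $|\cdot|$ for the Euclidean norm. The notation $a\asymp b$ means that $a/b$ is bounded above and away from zero.

Conditions (C1)–(C4) are stated in Section A.2. In brief:

- (C1) says that $\rho\asymp\prod_j\rho_j$, with marginals that are unimodal up to a constant factor.
- (C2) defines the parameter set $\Theta$ and the set $\mathcal A$ of admissible indices.
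- (C3) says that the errors are normal.
- (C4) is a tail regularity condition, slightly stronger than finite variance.

Let $\Pi_j$ be the orthogonal projection onto the square-integrable affine functions of $X_j$, and write $\Pi_j\tilde m_j=c_j+b_jx_j$. Thus $b_j=0$ if $X_j$ has infinite variance. The canonical form of [11] is
$$
f(x)=g(\alpha^\top x)+\beta^\top x+\sum_jm_j(x_j), \tag{2}
$$
where
$$
m_j=\tilde m_j-\Pi_j\tilde m_j,\qquad \beta=(I-\alpha\alpha^\top)b,\qquad g(u)=\tilde g(u)+\sum_jc_j+(\alpha^\top b)u .
$$

We call the decomposition *stable* at $\alpha$ if there is a constant $C$ such that
$$
\sum_{j=1}^p\|u_j-\Pi_ju_j\|^2\le C\Big\|u_0(\alpha^\top X)+\sum_{j=1}^pu_j(X_j)\Big\|^2 \tag{3}
$$
whenever all the terms are square integrable. This is the quantitative form of identifiability for a given index.

**Theorem 2.1.** *Let $\alpha\in\mathcal A$, and suppose that the covariates have finite variances.*

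*(i) Under (C1), stability implies that $Ee^{s|X_j|}<\infty$ for some $s>0$ and all $j$.*

*(ii) Under (C1), the decomposition is stable if each marginal satisfies the Poincaré inequality $\operatorname{var}h(X_j)\le CEh'(X_j)^2$ for all locally absolutely continuous $h$.*

*(iii) The decomposition is also stable if $\rho(x)\asymp(1+|x|)^{-\nu-p}$ with $\nu>2$.*

*In (ii) and (iii), the constant in (3) is uniform over $\mathcal A$.*

**Remark 1.** Part (ii) adapts the argument of [8], with a fixed test function in place of the score, so no Fisher information is needed. Part (i) parallels the fact that a Poincaré inequality forces exponential tails [2]. It shows that (3) fails for independent lognormal covariates, although all their moments are finite. Part (iii) covers multivariate Student laws, which do not satisfy (C1).

## 3. Estimation

In this section the variances are finite. The construction combines average derivatives [6] with marginal integration [10]. For a weight $w$ that vanishes wherever $\rho$ does, put
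$$
\hat I(w)=\frac1n\sum_{i=1}^n\frac{Y_iw(X_i)}{\rho(X_i)}.
$$
Since $E(Y^2\mid X)$ is bounded,
$$
E\hat I(w)=\int fw,\qquad \operatorname{var}\hat I(w)\le\frac Cn\int\frac{w^2}{\rho}. \tag{4}
$$

Let $\phi$ be a smooth even probability density with compact support in $(-1,1)$. For each $j$, choose an index $k=k(j)\ne j$. Put $\tau_j=\alpha_j/\alpha_k$ and $\phi_{-j}=\prod_{l\ne j}\phi(x_l)$, and define
$$
A_j(x_j)=\int f\phi_{-j}\,dx_{-j},\qquad B_j(x_j)=-\int f\,\partial_k\phi_{-j}\,dx_{-j},\qquad J_j(x)=\int_0^xB_j .
$$
Let $G_j(x_j)=\int\tilde g(\alpha^\top x)\phi_{-j}\,dx_{-j}$ and $\zeta_k=-\int\tilde m_k\phi'$. Integration by parts gives
$$
A_j=\tilde m_j+G_j+\text{constant},\qquad G_j'=\tau_j(B_j-\zeta_k). \tag{5}
$$
Consequently,
$$
m_j=(I-\Pi_j)(A_j-\tau_jJ_j). \tag{6}
$$

To recover $\beta$, let $d_k=-\int f\,\partial_k\phi^{\otimes p}$. Then $d_k=\zeta_k+\gamma\alpha_k$, where $\gamma=\int\tilde g'(\alpha^\top x)\phi^{\otimes p}$. By (5),
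$$
b_j^\circ:=\frac{\operatorname{cov}\{X_j,A_j(X_j)-\tau_jJ_j(X_j)\}}{\operatorname{var}X_j}+\tau_jd_k=b_j+\gamma\alpha_j. \tag{7}
$$
Hence $\beta=(I-\alpha\alpha^\top)b^\circ$. We estimate the terms of (6) and (7) in three steps.

**Step I.** Compute the vectors $\hat I(\nabla\partial_1\partial_2\chi)$ for the finite list of test functions $\chi$ in Lemma A.1, and let $\hat v$ be the longest. Let $\hat\alpha$ maximize $|a^\top\hat v|$ over $a\in\mathcal A$, and put $\hat\tau_j=\hat\alpha_j/\hat\alpha_k$.

**Step II.** The variable $V_j=Y\phi_{-j}(X)\rho_j(X_j)/\rho(X)$ satisfies $E(V_j\mid X_j)=A_j(X_j)$. Under (C1), $E(V_j^2\mid X_j)$ is bounded. Obtain $\hat A_j$ by regressing $V_j$ on $X_j$ with the piecewise polynomials of Lemma A.2.

**Step III.** For a cutoff $T\ge1$, define
$$
\Lambda(x,s)=\operatorname{sgn}(x)\max(1,|x|/T)\,1\{s\text{ lies between }0\text{ and }x,\ |s|\le T\}.
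$$
The function $J_j^T(x)=\int\Lambda(x,s)B_j(s)\,ds$ equals $J_j$ on $[-T,T]$. Outside this interval it equals $(|x|/T)J_j(T\operatorname{sgn}x)$. Estimate it by
$$
\hat J_j(x)=\hat I(w_x),\qquad w_x(z)=-\Lambda(x,z_j)\,\partial_k\phi_{-j}(z).
$$

Substituting $\hat A_j$, $\hat\tau_j$ and $\hat J_j$ in (6) gives $\hat m_j$. In (7), use $\hat\tau_j$ and $\hat J_j$, estimate $d_k$ by (4), and estimate $\operatorname{cov}\{X_j,A_j(X_j)\}$ by the sample mean of $(X_j-EX_j)V_j$. The other moments are computed from $\rho$. This gives $\hat b^\circ$ and $\hat\beta=(I-\hat\alpha\hat\alpha^\top)\hat b^\circ$.

## 4. Asymptotic properties

For a fixed design, define the minimax risks
$$
\mathcal Q_n=\inf\sup_\Theta E|\hat\beta-\beta|^2,\qquad
\mathcal R_n=\inf\sup_\Theta E\sum_j\|\hat m_j-m_j\|^2,
$$
$$
\mathcal R_n'=\inf\sup_\Theta E\|\hat g(\hat\alpha^\top X)-g(\alpha^\top X)\|^2 .
$$
The infima are over all estimators, which may depend on $\rho$. Let
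$$
\bar F(t)=\max_jP(|X_j|>t),\qquad M(t)=\max_jE(|X_j|\wedge t)^4 .
$$
The function $t^6/M(t)$ increases continuously from zero to infinity, so the equation $T_n^6=nM(T_n)$ has a unique positive solution.

**Theorem 4.1.** *Under (C1)–(C4),*
$$
\mathcal Q_n\asymp M(T_n)/n .
$$
*In particular, $\mathcal Q_n=O(n^{-1})$ if $EX_j^4<\infty$ for every $j$, and $n\mathcal Q_n\to\infty$ otherwise. In both cases $\sup_\Theta E|\hat\alpha-\alpha|^2=O(n^{-1})$.*

**Remark 2.** In Theorem 4.1 of [11], $\alpha$ and $\beta$ have the same rate. Without fourth moments, their rates separate. Since the design is known, this is not caused by having to estimate $\operatorname{var}X_j$.

**Theorem 4.2.** *Assume (C1)–(C4), and let $2<\nu\le4r$. The following are equivalent:*

*(a) $\bar F(t)=O(t^{-\nu})$;*

*(b) $\mathcal R_n=O(n^{-\nu/(\nu+2)})$;*

*(c) $\mathcal R_n'=O(n^{-\nu/(\nu+2)})$.*

*In particular, either risk is $O(n^{-2r/(2r+1)})$ if and only if $\bar F(t)=O(t^{-4r})$. For the implications from (b) or (c) to (a), finite variances can replace (C4).*

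The next result shows that the loss comes from separating the two parts of the model.

**Proposition 4.3.** *Assume (C2) and (C3), and suppose that $\bar F(t)=O(t^{-\nu})$ with $0<\nu\ne2r$. Put $\mu=\min(\nu,2r)$.*

*(i) Under (C1), consider the additive model, in which $\tilde g=0$ is known and the $\tilde m_j$ are as in (C2). The $m_j$ can be estimated with maximal risk $O(n^{-\mu/(\mu+1)})$. If the variances are finite, the slopes $b_j$ can be estimated with maximal risk $O(n^{-1})$.*

*(ii) If $\nu>2$ and $\rho$ is bounded away from zero on $[-1,1]^p$, then $f$ can be estimated with maximal risk $O(n^{-\mu/(\mu+1)})$ over $\Theta$. This includes the single index submodel.*

*(iii) If $\nu>2$ and $\rho(x)\asymp(1+|x|)^{-\nu-p}$, then $\mathcal R_n=O(n^{-\mu/(\mu+1)})$.*

**Remark 3.** Stability is much more than the univariate rate requires. For independent lognormal covariates, (3) fails, but Theorem 4.2 still gives the rate $n^{-2r/(2r+1)}$.

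## 5. Power tails

We now allow infinite variance, in which case $m_j$ is simply the centered component. Define
$$
e(\nu)=\begin{cases}
\nu/(\nu+1),&0<\nu\le1,\\
1/2,&1\le\nu\le2,\\
\nu/(\nu+2),&2\le\nu\le4r,\\
2r/(2r+1),&\nu\ge4r.
\end{cases}
$$

**Theorem 5.1.** *Assume (C1)–(C3), and let $\rho_j(x)\asymp(1+|x|)^{-\nu-1}$ for every $j$.*

*(i) If $\nu\notin\{1,2\}$, then $\mathcal R_n\asymp n^{-e(\nu)}$. For $\nu\in\{1,2\}$, the same holds up to powers of $\log n$.*

*(ii) The risk $\mathcal Q_n$ has order $n^{-2(\nu-1)/(\nu+2)}$ for $2<\nu<4$, order $n^{-1}\log n$ for $\nu=4$, and order $n^{-1}$ for $\nu>4$.*

*(iii) If $\nu>2$, then for every $j$ and all large $n$,*
$$
\inf_{\hat m_j}\sup_\Theta E\int_{-1}^1(\hat m_j-m_j)^2\,dx\ge c\,n^{-2(\nu-1)/(\nu+2)} .
$$

**Remark 4.** By Proposition 4.3(i), SiAM is polynomially harder than the additive model throughout $1<\nu<4r$. For example, take $r=2$ and Student marginals with five degrees of freedom. With independent covariates, $\mathcal R_n\asymp n^{-5/7}$, whereas either parent model can be estimated at rate $n^{-4/5}$. Under the multivariate Student law with the same marginals, SiAM also attains $n^{-4/5}$.

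**Remark 5.** Part (iii) shows that the loss reaches the center of the design, through the constraint $E\{X_jm_j(X_j)\}=0$. For $2<\nu<(4r+1)/(r+1)$, the bound is polynomially larger than $n^{-2r/(2r+1)}$. The oracle rate in Section 5 of [11] then fails uniformly over $\Theta$, even on a fixed interval.

## 6. Discussion

Under (C1)–(C4), the rates of [11] extend exactly as far as fourth moments for $\beta$ and tails $O(t^{-4r})$ for the components. The obstruction is that extreme values occur in one coordinate at a time. Under a multivariate Student law they occur together, and the decomposition is stable.

The lower bounds hold even if $\alpha$ is revealed. They also apply to larger function classes and to procedures that do not know the design. Our estimators use $\rho$ and $r$, and we have not shown that the upper bounds survive when these are unknown. The exact logarithmic factors at $\nu=1$ and $\nu=2$ also remain open.

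## Appendix

Constants $c,C>0$ may depend on the design, on $p,r,L,\kappa$, and on the tail exponent under discussion. They do not depend on $n$, on the cutoffs, or on the element of $\Theta$.

### A.1. An example of a nearly additive index function

For a smooth odd function $H$, put
$$
\Delta_H(u)=H\Big(\sum_ju_j\Big)-\sum_jH(u_j).
$$
Let $u_*$ be a coordinate of largest absolute value. The mean value theorem, applied to $H(\sum_ju_j)-H(u_*)$ and to each remaining $H(u_k)$, gives
$$
\Delta_H(u)=\sum_{k\ne*}\{H'(\xi)-H'(\xi_k)\}u_k,\qquad |\xi|,|\xi_k|\le p|u_*| .
$$

We use two clipping functions. The first, $H_1$, is smooth and odd, equals $u$ on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le H_1'\le1$. The second is $H_2=\tanh$. Since $H_1$ is bounded and $0\le1-H_2'(u)\le u^2\wedge1$,
$$
|\Delta_{H_1}(u)|\le C\sum_{j\ne k}1\{|u_j|>1/p\}(|u_k|\wedge1),\qquad
|\Delta_{H_2}(u)|\le C\sum_{j\ne k}(u_j^2\wedge1)|u_k| . \tag{A.1}
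$$

### A.2. Assumptions

**(C1)** We have $\rho(x)\asymp\prod_j\rho_j(x_j)$, with both sides vanishing together. Each $\rho_j$ is bounded above and away from zero on $[-1,1]$, and $\rho_j(\lambda x)\le C\rho_j(x)$ for all $x$ and all $\lambda\ge1$.

**(C2)** Let $\mathcal H(L)=\{h\in C^r(\mathbb R):\|h^{(i)}\|_\infty\le L,\ 0\le i\le r\}$ and
$$
\mathcal A=\{\alpha:|\alpha|=1,\ \alpha_1>0,\ \min_j|\alpha_j|\ge\kappa\}.
$$
Let $q(h)$ be the uniform distance on $[-1,1]$ from $h$ to the polynomials of degree at most two. The set $\Theta$ consists of all $\alpha\in\mathcal A$ and $\tilde g,\tilde m_1,\dots,\tilde m_p\in\mathcal H(L)$ with $q(\tilde g)\ge\kappa$. The constant $\kappa>0$ is small enough that $\kappa<p^{-1/2}$ and $2\kappa\le q(g_*)$, where $g_*=(L/2)\sin$.

**(C3)** The error is standard normal and independent of $X$.

**(C4)** For some $\delta>0$, $\rho_j(\lambda x)\le C\lambda^{-3-\delta}\rho_j(x)$ for all $j$, $|x|\ge1$ and $\lambda\ge1$.

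The restrictions on $\alpha$ and $q(\tilde g)$ are a quantitative version of condition (ii) in Theorem 2.1 of [11], with every coordinate active. For the upper bounds, a centered error with bounded conditional variance can replace (C3).

After a change of location and scale, the marginal conditions in (C1) and (C4) hold for uniform, normal and lognormal laws. They also hold for Student and Pareto laws with tail index greater than two.

By (C1), the expectation of a product of nonnegative functions of distinct coordinates is at most $C$ times the product of their expectations. By (C1) and (C4), for $s\ge1$,
$$
\int_s^\infty x^2\rho_j(x)\,dx\le Cs^3\rho_j(s)\le Cs^2\bar F(s/2). \tag{A.2}
$$
The same holds on the negative half-line.

### A.3. Proof of Theorem 2.1

*Part (i).* Suppose that some $X_j$ has no exponential moment. Put $U_j=\alpha_jX_j$ and fix $0<\eta<1$. For each $N\ge1$, let
$$
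h(u)=e^{s(|u|\wedge N)}-1,
$$
with $s=s(N)>0$ chosen so that $\sum_jEh(U_j)^2=\eta$. Monotone convergence forces $s(N)\to0$ as $N\to\infty$.

Each $h(U_j)$ therefore tends to zero pointwise and is bounded in $L^2$, so it tends to zero weakly. Hence
$$
Eh(U_j)\to0,\qquad \sum_j\|(I-\Pi_j)h(U_j)\|^2\to\eta .
$$

Write $h_j=h(U_j)$, and let $h_*$ be the largest of these. Subadditivity of $|u|\wedge N$ gives
$$
\Big|h\Big(\sum_jU_j\Big)-h_*\Big|\le(1+h_*)\Big\{\prod_{k\ne*}(1+h_k)-1\Big\}.
$$
Since $h_k\le(h_kh_*)^{1/2}$, it follows that
$$
\Big|h\Big(\sum_jU_j\Big)-\sum_jh_j\Big|\le\sum_{|S|\ge2}\prod_{j\in S}h_j+2\sum_{j<k}(h_jh_k)^{1/2}.
$$
By (C1), the first sum has norm at most $C\eta$, and the norm of the second tends to zero. Thus (3) would imply $\eta\le C\eta^2$, which is false for small $\eta$.

*Part (ii).* Define $A_j,B_j,J_j$ as in Section 3, with $u=u_0(\alpha^\top x)+\sum_lu_l(x_l)$ in place of $f$. By (C1), all the terms are locally integrable in the interior of the support. Thus (5) holds there in the sense of distributions, and $u_j-A_j+\tau_jJ_j$ is affine.

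The Cauchy–Schwarz inequality and (C1) give $\|A_j\|+\|B_j\|\le C\|u\|$. The Poincaré inequality gives $\operatorname{var}J_j(X_j)\le C\|B_j\|^2$. Since $|\tau_j|\le1/\kappa$, this proves (3).

*Part (iii).* Let $\|\cdot\|_i$ be the $L^2$ norm for the uniform probability on $[-2^i,2^i]^p$. The assumption on $\rho$ gives
$$
\|v\|^2\asymp\sum_{i\ge0}2^{-i\nu}\|v\|_i^2
$$
for every $v$. With $u$ as above, apply part (ii) to the uniform law and rescale. For each $j$, this gives affine functions $\ell_i$ of $x_j$ such that $\|u_j-\ell_i\|_i\le C\|u\|_i$. Hence
$$
\|\ell_i-\ell_{i-1}\|_{i-1}\le C(\|u\|_i+\|u\|_{i-1}).
$$
An affine function satisfies $\|\ell\|_l\le2^{l-i}\|\ell\|_i$ for $l\ge i$. Telescoping therefore yields
$$
2^{-l\nu/2}\|u_j-\ell_0\|_l\le C\sum_{i\le l}2^{-(l-i)(\nu/2-1)}\,2^{-i\nu/2}\|u\|_i .
$$
Since $\nu>2$, Young's convolution inequality gives $\|u_j-\ell_0\|\le C\|u\|$. □

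### A.4. Two lemmas and the proof of Proposition 4.3

**Lemma A.1.** *Assume (C2) and (C3), and let $\rho$ be bounded away from zero on $[-1,1]^p$. There is a finite list of functions in $C_c^\infty((-1,1)^p)$ for which Step I satisfies $\sup_\Theta E|\hat\alpha-\alpha|^2\le C/n$.*

*Proof.* Put $v_\chi=\int f\,\nabla\partial_1\partial_2\chi$. The additive terms contribute zero. The index term is constant in directions orthogonal to $\alpha$, so $v_\chi$ is parallel to $\alpha$.

If $v_\chi=0$ for every $\chi$, then $\alpha_1^2\alpha_2\tilde g'''(\alpha^\top x)=0$ on the open cube, in the sense of distributions. This makes $\tilde g$ quadratic on $[-1,1]$, contrary to (C2). The same argument applies to uniform limits of admissible links on $[-\sqrt p,\sqrt p]$. By the Arzelà–Ascoli theorem and a finite subcover, there is a finite list with $\max_\chi|v_\chi|\ge c_0>0$ throughout $\Theta$.

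Let $Z$ be the largest estimation error among these vectors. By (4), $EZ^2\le C/n$. If $Z\le c_0/4$, the true vector for the selected $\chi$ has length at least $c_0/2$ and lies within $2Z$ of the line through $\hat\alpha$. The angle $\vartheta$ between $\alpha$ and $\hat\alpha$ then satisfies $\sin\vartheta\le4Z/c_0$.

Now $|\hat\alpha-\alpha|\,|\hat\alpha+\alpha|=2\sin\vartheta$ and $|\hat\alpha+\alpha|\ge2\kappa$. Thus $|\hat\alpha-\alpha|\le CZ$. This inequality is trivial when $Z>c_0/4$. □

The first part of the next lemma is a form of a bound in [12]. We include its short leave-one-out proof.

**Lemma A.2.** *(i) Suppose that $E(V^2\mid Z)\le B^2$, and put $h(Z)=E(V\mid Z)$. Least squares over a $d$-dimensional space $\mathcal V$, truncated to $[-B,B]$, satisfies*
$$
E\|\hat h-h\|^2\le8\inf_{v\in\mathcal V}\|v-h\|^2+24B^2d/n,
$$
*where the norm is taken under the law of $Z$.*

*(ii) Let $Z$ be real, with $P(|Z|>t)\le Ct^{-\nu}$ and $\nu\ne2r$. Put $\mu=\min(\nu,2r)$. For $D\ge2$, there is a space of piecewise polynomials of dimension $O(D)$, depending only on $D,\nu,r$, that approximates every member of $\mathcal H(C)$ with squared error $O(D^{-\mu})$.*

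*Proof.* (i) Consider $n+1$ observations. Let $\lambda_i$ be their leverages, $\xi_i$ their regression errors, and $e_i$ the errors of the full-sample fitted values. If $\lambda_i\le1/2$, the leave-one-out estimate of $h(Z_i)$ has error
$$
(e_i-\lambda_i\xi_i)/(1-\lambda_i),
$$
whose square is at most $8e_i^2+8\lambda_i^2\xi_i^2$. Truncation cannot increase it. At most $2d$ indices have $\lambda_i>1/2$, and each contributes at most $4B^2$. Moreover,
$$
E\sum_ie_i^2\le(n+1)\inf_v\|v-h\|^2+B^2d,\qquad E\sum_i\lambda_i^2\xi_i^2\le B^2d .
$$
Summing and using exchangeability proves the claim.

(ii) Take $[-1,1]$ as block $0$, and $\{2^{i-1}<|z|\le2^i\}$ as block $i$ for $2\le2^i\le D$. Fix $0<a<|\nu-2r|/(2r)$. Put $w_i=2^{-ai}$ if $\nu>2r$, and $w_i=(2^i/D)^a$ if $\nu<2r$.

Divide each interval of block $i$ into $\lceil Dw_i\rceil$ equal cells. Use polynomials of degree less than $r$ on the cells, and zero outside the blocks. There are $O(D)$ cells. Taylor's theorem bounds the squared error by
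$$
CD^{-\nu}+C\sum_i2^{i(2r-\nu)}(Dw_i)^{-2r}\le CD^{-\mu}. \qquad\square
$$

With $D\asymp n^{1/(\mu+1)}$, the two parts give risk $O(n^{-\mu/(\mu+1)})$. Since $A_j\in\mathcal H(C)$, this applies to $\hat A_j$.

*Proof of Proposition 4.3.* (i) Here $A_j-\tilde m_j$ is constant. Use $(I-\Pi_j)\hat A_j$ for $m_j$, and the sample mean of $(X_j-EX_j)V_j/\operatorname{var}X_j$ for $b_j$.

(ii) Compute $\hat\alpha$ from half of the sample, and put
$$
f^*(x)=\tilde g(\hat\alpha^\top x)+\sum_j\tilde m_j(x_j).
$$
Finite variances give $\|f^*-f\|\le C|\hat\alpha-\alpha|$. On the other half, apply Lemma A.2(i) to the sum of the spaces from part (ii) of that lemma, in the variables $\hat\alpha^\top x,x_1,\dots,x_p$. All these variables have tails $O(t^{-\nu})$, uniformly in $\hat\alpha$. The resulting estimator $\hat f$ has the stated risk.

(iii) Among functions of the form (1) with index $\hat\alpha$ and components in $\mathcal H(L)$, choose one whose distance from $\hat f$ is within $n^{-1/2}$ of the infimum. Its distance from $f^*$ is at most $2\|\hat f-f^*\|+n^{-1/2}$. Apply Theorem 2.1(iii) at $\hat\alpha$ to the difference. □

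### A.5. Upper bounds in Theorems 4.1 and 4.2

By (5), $J_j$ is the sum of a uniformly bounded function and a linear function with bounded slope. The extrapolation in Step III preserves the linear function. Thus $\|J_j\|\le C$ and
$$
|J_j^T(x)-J_j(x)|\le C(|x|/T)\,1\{|x|>T\}.
$$
By (A.2),
$$
\|J_j^T-J_j\|^2\le C\bar F(T/2),\qquad
|\operatorname{cov}\{X_j,(J_j^T-J_j)(X_j)\}|\le CT\bar F(T/2). \tag{A.3}
$$

For $|s|\le T$, we have $\int\Lambda(x,s)^2\rho_j(x)\,dx\le CT\rho_j(s)$. The range $|x|\le T$ is bounded by (C1), and the range $|x|>T$ by (A.2) and (C1). Therefore (4) and Fubini's theorem give
$$
E\|\hat J_j-J_j^T\|^2\le\frac Cn\iint\Lambda(x,s)^2\frac{\rho_j(x)}{\rho_j(s)}\,dx\,ds\le\frac{CT^2}n. \tag{A.4}
$$
All such integrals are restricted to $\rho_j(s)>0$. The balance between $T^2$ and the tail probability is analogous to that in weak Poincaré inequalities [1].

For the covariance, put $v(s)=E\{(X_j-EX_j)\Lambda(X_j,s)\}$. This function is bounded on $[-1,1]$ and vanishes outside $[-T,T]$. For $1\le|s|\le T$, we have $|\Lambda(x,s)|\le|x|/|s|$, so (A.2) gives $|v(s)|\le Cs^2\rho_j(s)$. By (4), the plug-in estimator of $\operatorname{cov}\{X_j,J_j^T(X_j)\}$ is unbiased, with variance at most
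$$
\frac Cn\int\frac{v^2}{\rho_j}\le\frac{CM(T)}n. \tag{A.5}
$$

The other estimated terms in (7) have mean squared error $O(n^{-1})$. Also,
$$
\hat\tau_j\hat J_j-\tau_jJ_j=\hat\tau_j(\hat J_j-J_j)+(\hat\tau_j-\tau_j)J_j,
$$
with $|\hat\tau_j|\le1/\kappa$ and $|\hat\tau_j-\tau_j|\le C|\hat\alpha-\alpha|$. Since $b^\circ$ is bounded, Lemma A.1 and (A.3)–(A.5) yield
$$
E|\hat\beta-\beta|^2\le C\{M(T)/n+T^2\bar F(T/2)^2\}, \tag{A.6}
$$
$$
E\|\hat m_j-m_j\|^2\le C\{E\|\hat A_j-A_j\|^2+T^2/n+\bar F(T/2)\}. \tag{A.7}
$$

Markov's inequality gives $\bar F(T/2)\le16M(T)/T^4$. Taking $T=T_n$ in (A.6) proves the upper bound in Theorem 4.1.

Now assume (a) of Theorem 4.2, and take $T=n^{1/(\nu+2)}$. Since $\nu\le4r$, we have $\min(\nu,2r)\ge\nu/2$. Lemma A.2 therefore bounds the first term of (A.7) by $Cn^{-\nu/(\nu+2)}$. If $\nu=2r$, apply that lemma with a slightly smaller tail exponent. The other two terms obey the same bound, which proves (b).

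Since $M(T)\le CT^2$ and $\nu>2$, this bound also holds in (A.6). With $\hat f$ from Proposition 4.3(ii), the function
$$
\hat u(x)=\hat f(x)-\hat\beta^\top x-\sum_j\hat m_j(x_j)
$$
thus estimates $g(\alpha^\top x)$ at the same rate. Let $\hat g(\hat\alpha^\top x)$ be its $L^2(\rho)$ projection onto the functions of $\hat\alpha^\top x$. As $g$ is uniformly Lipschitz,
$$
\|\hat g(\hat\alpha^\top X)-g(\alpha^\top X)\|\le\|\hat u-g(\alpha^\top X)\|+C|\hat\alpha-\alpha|.
$$
This proves (c). □

### A.6. Lower bounds in Theorems 4.1 and 4.2

Let $a\in[1,2]^p$ satisfy $\alpha=a/|a|\in\mathcal A$. For $H\in\{H_1,H_2\}$ and $t\ge1$, consider
$$
\tilde g(u)=g_*(u)+\eta H(|a|u/t),\qquad \tilde m_j(x)=-\eta H(a_jx/t). \tag{A.8}
$$
These parameters belong to $\Theta$ for $0\le\eta\le\eta_0$, where $\eta_0>0$ does not depend on $t$. Relative to $\eta=0$, the regression function changes by $\eta\Delta$, where
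$$
\Delta=\Delta_H(a_1X_1/t,\dots,a_pX_p/t).
$$
The Kullback–Leibler divergence between the two samples is $n\eta^2\|\Delta\|^2/2$. It is at most $1/2$ when
$$
\eta^2=\min\{\eta_0^2,(n\|\Delta\|^2)^{-1}\}. \tag{A.9}
$$
By Le Cam's two-point bound [14, Chapter 2], the minimax risk for any target is then at least a constant times the squared distance between its two values.

*Theorem 4.2.* Take $H=H_1$ and $a=(1,\dots,1)$. By (A.1) and (C1),
$$
\|\Delta\|^2\le C\bar F(t/p)\max_kE\{(|X_k|/t)^2\wedge1\}. \tag{A.10}
$$
With finite variances, this is at most $Ct^{-2}\bar F(t/p)$.

Put $\omega_t(z)=H_1(z/t)-z/t$. This function vanishes for $|z|\le t$, and $|\omega_t(z)|\ge1$ for $|z|\ge3t$. Let $Z$ have finite positive variance, and let $Z_0$ be its standardization. By the Cauchy–Schwarz inequality, the projection of $\omega_t(Z)$ onto the affine functions of $Z$ has squared norm at most
$$
E\omega_t(Z)^2\cdot E\big[(1+Z_0^2)1\{|Z|>t\}\big].
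$$
The second factor tends to zero. For large $t$, the squared distance from $H_1(Z/t)$ to the affine functions is therefore at least $P(|Z|>3t)/2$.

Apply this with $Z=X_j$ and with $Z=\sum_jX_j$. In the latter case, restricting all but one coordinate to $[-1,1]$ and using (C1) gives $P(|Z|>3t)\ge c\bar F(4t)$ for $t\ge p$. If the covariates are bounded, (a) is trivial. Otherwise we have shown that, for large $t$,
$$
\min(\mathcal R_n,\mathcal R_n')\ge c\,\bar F(4t)\min\Big\{1,\frac{t^2}{n\bar F(t/p)}\Big\}. \tag{A.11}
$$

Assume (b) or (c), and take $n=\lceil t^2/\bar F(t/p)\rceil$. Then
$$
\bar F(4t)\le C\{\bar F(t/p)/t^2\}^{\nu/(\nu+2)}.
$$
In terms of $y(t)=t^\nu\bar F(t)$, this says that $y(4pt)\le Cy(t)^{\nu/(\nu+2)}$ for all large $t$. The exponent is less than one, so $y$ is bounded along a geometric sequence. Monotonicity of $\bar F$ now gives (a). □

*Theorem 4.1.* First fix $\alpha\in\mathcal A$ and $\tilde g=g_*$. Compare zero additive components with $\tilde m_1=cn^{-1/2}\tanh$, keeping the others zero. Since $\operatorname{cov}(X_1,\tanh X_1)>0$ and $\alpha$ is not a coordinate vector, $\beta$ changes by order $n^{-1/2}$. Hence $\mathcal Q_n\ge c/n$. This settles the case in which $M$ is bounded.

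Suppose that $M(t)\to\infty$. Take $H=H_2$ in (A.8). By (A.1) and (C1),
$$
\|\Delta\|^2\le CM(t)/t^6. \tag{A.12}
$$
Define
$$
\ell_j(s)=\frac{\operatorname{cov}\{X_j,\tanh(sX_j/t)\}}{s\operatorname{var}X_j}.
$$
Since $\beta-b$ is parallel to $a$, the alternative (A.8) satisfies
$$
\beta_j/a_j-\beta_k/a_k=-\eta\{\ell_j(a_j)-\ell_k(a_k)\}. \tag{A.13}
$$
At $\eta=0$ we have $\beta=0$.

The contrast in (A.13) can vanish for a particular $a$, so we compare two choices. Choose $j$ attaining the maximum in $M(t)$, and any $k\ne j$. The first choice is $a=(1,\dots,1)$. The second replaces its $j$th entry by $\theta$, where $\theta\in(1,2)$ is fixed and close enough to one that the index remains in $\mathcal A$. The two expressions in braces differ by
$$
\ell_j(1)-\ell_j(\theta)=\frac{\operatorname{cov}\{X_j,\psi(X_j/t)\}}{\operatorname{var}X_j},\qquad
\psi(u)=\tanh u-\theta^{-1}\tanh(\theta u).
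$$

The function $\psi$ is odd and strictly increasing. It behaves like $(\theta^2-1)u^3/3$ at zero and tends to $1-\theta^{-1}$ at infinity. Hence $|\psi(u)|\asymp(|u|\wedge1)^3$. By Hölder's inequality, for large $t$,
$$
\operatorname{cov}\{X_j,\psi(X_j/t)\}\ge t^{-3}\{cM(t)-CM(t)^{3/4}\}\ge c\,t^{-3}M(t).
$$
For at least one of the two choices of $a$, therefore, $|\beta|\ge c\eta t^{-3}M(t)$. By (A.9) and (A.12),
$$
\mathcal Q_n\ge c\min\{M(t)^2/t^6,\ M(t)/n\}.
$$
Taking $t=T_n$ completes the proof. □

### A.7. Proof of Theorem 5.1

For $\nu>2$, condition (C4) holds. Part (ii) follows from Theorem 4.1, because $M(t)$ has order $t^{4-\nu}$, $\log t$ and $1$ in the three cases.

For part (iii), use (A.8) with $H=H_1$, $a=(1,\dots,1)$ and $t=n^{1/(\nu+2)}$. By (A.10), $\eta$ in (A.9) is bounded away from zero. On $[-1,1]$, the alternative has $m_j=\eta\Pi_j\omega_t$. The function $\omega_t$ vanishes on $[-t,t]$ and satisfies $z\omega_t(z)\le0$. For large $t$, the slope of $\Pi_j\omega_t$ therefore has absolute value at least
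$$
ctP(|X_j|>3t)\asymp t^{1-\nu}.
$$
The two-point bound proves (iii). It remains to prove (i).

*Lower bounds.* We first record two standard hypercube bounds, with $\alpha$ fixed and $\tilde g=g_*$. Let $\tilde m_1$ be a sum of disjoint smooth bumps with arbitrary signs. Choose the bumps orthogonal to affine functions under Lebesgue measure, so that subtracting $\Pi_1\tilde m_1$ does not change their coefficients.

- On $[-1,1]$, use bumps of width $h=n^{-1/(2r+1)}$ and height $ch^r$.
- On $[t,2t]$ with $t=n^{1/(\nu+1)}$, use bumps of unit width and height $c$. On this interval $\rho_1\asymp1/n$.

In both cases each bump has squared norm of order $1/n$, and changing one sign gives a divergence of at most $1/2$ when $c$ is small. Assouad's lemma [14, Chapter 2] bounds the risk below by a constant times the number of bumps divided by $n$. Thus
$$
\mathcal R_n\ge c\max\{n^{-2r/(2r+1)},n^{-\nu/(\nu+1)}\}.
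$$
This covers $\nu\le1$ and $\nu\ge4r$. For $2<\nu<4r$, use (A.11) with $t=n^{1/(\nu+2)}$.

For $1<\nu<2$, (A.10) gives $\|\Delta\|^2\le Ct^{-2\nu}$, while
$$
\operatorname{var}H_1(X_j/t)\ge P(X_j>t)P(X_j<0)\ge ct^{-\nu}.
$$
Taking $t=n^{1/(2\nu)}$ gives $\mathcal R_n\ge cn^{-1/2}$. For $\nu=2$, (A.10) gives $\|\Delta\|^2\le Ct^{-4}\log t$, and the same argument yields $\mathcal R_n\ge c(n\log n)^{-1/2}$.

*Upper bounds.* For $\nu>2$, apply Theorem 4.2 with exponent $\min(\nu,4r)$.

Let $\nu\le2$. We replace the derivative in Step III by differences at dyadic scales, which make use of large values of the second covariate. Compute $\hat\tau=\hat\tau_j$ from half of the sample and condition on that half. Write $\tau=\tau_j$.

Integrating $f$ against $\phi$ in all coordinates other than $j$ and $k$ gives
$$
F(x,y)=G(x+y/\tau)+\tilde m_j(x)+\tilde m_k(y)+\text{constant},\qquad \|G\|_\infty\le L .
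$$
Put $\phi_R=R^{-1}\phi(\cdot/R)$, $\phi_R^\pm=\phi_R\pm\phi_{2R}$ and $\Phi_R=\phi_R*\phi_R$. Then $\phi_R^+*\phi_R^-=\Phi_R-\Phi_{2R}$. Define
$$
A^*(x)=\int F(x,\hat\tau z)\Phi_1(z)\,dz,
$$
$$
D_R(x)=\iint F(s,\hat\tau z)\{\phi_R^+(s-x)-\phi_R^+(s)\}\phi_R^-(z)\,ds\,dz .
$$
Both weights in $D_R$ integrate to zero, so the additive terms disappear. If $\hat\tau=\tau$, then
$$
A^*=\tilde m_j+G*\Phi_1+\text{constant},\qquad
D_R(x)=\big[G*(\Phi_R-\Phi_{2R})\big]_0^x .
$$

For general $\hat\tau$, the even kernel in $z$ acting on $G$ is dilated by $|\hat\tau/\tau|\in[\kappa^2,\kappa^{-2}]$. This changes it by at most $C|\hat\tau-\tau|$ in $L^1$, uniformly in $R$.

Let $T\ge2$ be a power of two, and sum over $R=1,2,\dots,T/2$. The sum telescopes, and $\|(G*\Phi_T)'\|_\infty\le C/T$. Thus, uniformly in $x$,
$$
A^*(x)-1\{|x|\le T\}\sum_RD_R(x)
=\tilde m_j(x)+\text{constant}+O\big\{(|x|/T)\wedge1\big\}+O(|\hat\tau-\tau|\log T). \tag{A.14}
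$$
For $\nu<2$, the expected squared norm of the remainder is $O(T^{-\nu}+n^{-1}\log^2T)$.

On the second half of the sample, estimate $A^*\in\mathcal H(C)$ as in Step II. Its weight is bounded and has bounded support, so Lemma A.2 gives risk $O(n^{-\nu/(\nu+1)})$. Estimate $D_R(x)$ without bias by (4). Since $1/\rho_l(s)\le C(1+|s|)^{\nu+1}$,
$$
\operatorname{var}\hat D_R(x)\le\frac Cn\,\{(x/R)^2\wedge1\}\,(R+|x|)^{\nu+1}R^{\nu-1}.
$$
For $\nu<2$, integrating against $\rho_j$ gives at most $CR^\nu/n$ on $|x|\le R$, and at most $CTR^{\nu-1}/n$ on $R<|x|\le T$. If also $\nu\ne1$, Minkowski's inequality and a geometric sum give
$$
E\Big\|1\{|X_j|\le T\}\sum_R(\hat D_R-D_R)\Big\|^2\le CT^{\max(1,\nu)}/n .
$$

Substitute the estimates in the left side of (A.14), center under $\rho_j$, and choose $T\asymp n^{1/\{\nu+\max(1,\nu)\}}$. The risk is $O(n^{-e(\nu)})$.

At $\nu=1$, the sum over scales contributes an extra factor $\log^2T$. At $\nu=2$, the truncated second moments contribute an extra factor $\log T$. This completes the proof. □
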